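\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}
\newcommand{\idn}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bl}{\mathsf b}
\newcommand{\pa}{\mathsf p}
\newcommand{\tp}{\mathsf t}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\Lim}{Lim}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Ergodic Quantum Channels with Decaying Input Memory:\\ Structure and Coding Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

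\begin{abstract}
A stationary quantum channel between infinite spin chains is called ergodic if it is an extreme point of the set of stationary channels. Bjelakovi\'c and Boche proposed this definition and left open whether it leads to coding theorems. We show that it does whenever input memory and anticipation decay uniformly in the length of the observed output (DIMA channels). We first prove that a stationary DIMA channel is ergodic exactly when its Choi state is ergodic. We then show that the classical capacity and the unassisted quantum capacity of an ergodic DIMA channel equal its Holevo and coherent information rates. Its private capacity equals the private information rate if the decay holds in completely bounded norm, which is automatic when its quantum capacity is positive. No mixing or forgetfulness is assumed. For stationary DIMA channels that are not ergodic, we express these capacities through the ergodic decomposition of the Choi state, again assuming completely bounded decay in the private case. Finally, we construct a causal ergodic channel without uniform decay for which the classical coding theorem fails.
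\end{abstract}

\section{Introduction}
The capacities of a memoryless quantum channel for classical, private and quantum information are regularized entropic quantities. This was proved by Holevo \cite{holevo} and Schumacher and Westmoreland \cite{sw}, by Devetak \cite{devetak} and Cai, Winter and Yeung \cite{cwy}, and by Lloyd, Shor and Devetak \cite{lloyd,shor,devetak}, respectively. In classical information theory, independence of the channel uses can be replaced by ergodicity together with a continuity condition \cite{gray-ornstein,kieffer-weak}. One would like a theory of the same breadth for quantum channels.

Bjelakovi\'c and Boche \cite{bb} provided it for channels with classical input (cq-channels). They proved that a stationary cq-channel turns all ergodic inputs into ergodic joint input-output states if and only if it is extremal. For such channels with decaying input memory and anticipation (DIMA) they proved the coding theorem. A channel with quantum input has no joint input-output state, so they proposed extremality as the definition of ergodicity. They obtained the classical capacity of output weakly mixing quantum channels without input memory or anticipation. The case of causal ergodic quantum channels with decaying input memory was left open.

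We solve this problem, for quantum as well as classical information. For every ergodic DIMA channel $K$, causal or not, we prove
\begin{equation}\label{main}
C(K)=\lim_{n\to\infty}\frac1n C^{(1)}(\N_n),\qquad Q(K)=\lim_{n\to\infty}\frac1n Q^{(1)}(\N_n).
\end{equation}
Here $\N_n$ describes $n$ consecutive uses of $K$, and $C^{(1)}$ and $Q^{(1)}$ are the maximal Holevo and coherent information. The analogous formula for the private capacity holds when the memory decays in completely bounded norm.

The difficulty is that an extremal quantum channel can map ergodic inputs to nonergodic outputs (Example 2 below). An input with a high information rate may therefore have no equipartition property. We show that extremality does force ergodicity for one particular input, the maximally entangled one. We then transfer this property, approximately, to any product of input blocks by interrupting it with maximally mixed \emph{pauses}. We have no bound on the lengths of the pauses. Nevertheless they can be arranged hierarchically so that they occupy an arbitrarily small fraction of the time.

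\subsection{Overview and Outline}
Section \ref{channels} contains the definitions, the characterization of ergodic DIMA channels by their Choi states, and two examples.

Section \ref{averages} is the technical core. We construct the pattern of pauses and derive bounds on smooth conditional max-entropies. These bounds replace the Shannon--McMillan theorem.

In Section \ref{stationary} we prove a coding theorem with weak converse for all stationary DIMA channels, with completely bounded decay assumed in the private case. The capacities are given by quantiles over the ergodic components of the Choi state. Section \ref{ergodic} deduces the main result, Theorem \ref{main-theorem}. Section \ref{failure} shows that the DIMA condition cannot be omitted, even for causal channels.

The published results that we use are stated in the appendix.

\subsection{Related Work}
Apart from \cite{bb}, the closest work is that of Kretschmann and Werner \cite{kw}, who determined the three capacities of forgetful channels. They separate blocks by guard spaces, after which the channel is approximately memoryless. Our pauses descend from this device. In our setting, however, the correlations between outputs may decay arbitrarily slowly, or for some inputs not at all. Entropic formulas are also known for classical information under Markovian noise \cite{dd} and for averages of memoryless channels \cite{bb-av,bbn}; see \cite{caruso} for a survey. The formulas of \cite{hn,bd,to} apply to arbitrary sequences of channels. They are stated in terms of information spectra and leave open when these reduce to entropy rates.

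Quantile formulas for nonergodic classical channels are due to Winkelbauer \cite{winkelbauer} and Kieffer \cite{kieffer}, among others. The idea that local statistics suffice for coding appears in \cite{kieffer-weak} and in recent work on almost i.i.d.\ quantum sources and channels \cite{girardi,datta,ye,rizzo}. The latter papers assume closeness to a memoryless model. Our entropy estimates use pinching \cite{hp}, binning of eigenvalues \cite{th}, and the variational expressions for measured relative entropy \cite{bft} and fidelity \cite{alberti}. The codes themselves come from the one-shot theorems of \cite{rr,bd,mw}.

\subsection{Notation}
Let $\A=\mathcal L(\cc^d)$, $\B=\mathcal L(\cc^{d'})$ and $\C=\A\otimes\B$. For $\Lambda\subset\zz$ we write $\A^\Lambda$ for the quasi-local algebra over $\Lambda$, and $\A^n=\A^{[1,n]}$. All shifts are denoted by $T$. The tracial state of $\A^\zz$ is $\tau$, and $\pi_\Lambda:\A^\zz\to\A^\Lambda$ is the normalized partial trace. These maps are complete contractions with $\pi_\Lambda\pi_{\Lambda'}=\pi_{\Lambda\cap\Lambda'}$. For a finite interval $I=[k,l]$ we put $I_m=[k-m,l+m]$.

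The transpose of a local observable $a$ is $a^\tp$, and $\Lim$ denotes a Ces\`aro limit. States of finite systems are identified with their density operators. $S(U|V)$ is the conditional von Neumann entropy. Logarithms are to base $2$.

\section{Quantum Channels}\label{channels}
A \emph{channel} is a completely positive unital map $K:\B^\zz\to\A^\zz$. It is \emph{stationary} if $KT=TK$, and \emph{ergodic} if it is an extreme point of the convex set of all stationary channels. It is \emph{causal} if $K(\B^{(-\infty,n]})\subset\A^{(-\infty,n]}$ for all $n$.

A \emph{boundary state} $\xi$ on $\A^{\zz\setminus[1,n]}$ determines a finite-dimensional channel $\N_n^\xi$, acting on states, by
\[\tr(\N_n^\xi(\varphi)b)=(\varphi\otimes\xi)(K(b))\qquad(b\in\B^n).\]
We write $\N_n$ when $\xi$ is the tracial state.

\subsection{Continuity Properties}
Set
\[\delta(m):=\sup_I\big\|(\id-\pi_{I_m})K|_{\B^I}\big\|,\]
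where $I$ runs over all finite intervals. Define $\delta_{\rm cb}(m)$ in the same way with the completely bounded norm. We call $K$ a \emph{DIMA channel} if $\delta(m)\to0$, and \emph{completely DIMA} if $\delta_{\rm cb}(m)\to0$. It is \emph{input memoryless and causal} (IMC) if $\delta(0)=0$. If $\delta(m)=0$ for some $m$, then $K$ is completely DIMA.

If two input states agree on $\A^{I_m}$, then their outputs on $\B^I$ differ by at most $2\delta(m)$ in trace norm. In the presence of a reference system the same holds with $\delta_{\rm cb}$. Conversely, comparing $\varphi$ with $\varphi\circ\pi_{I_m}$ shows that a bound of this kind controls $\delta(m)$. Thus DIMA is the variational-distance condition of \cite{bb}. In particular it holds for every stationary causal channel with decaying input memory.

\begin{remark}\label{uniform}
In \cite{bb} the DIMA condition is defined and used for cq-channels with $m$ independent of $I$. It is also restated as a limit for each fixed $I$, and this is the form given there for quantum channels. Read without uniformity, the restatement holds for every channel, because $K(b)$ is a norm limit of local observables. Theorem \ref{counter} shows that the coding theorem is false under that reading.
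\end{remark}

\subsection{Structural Properties of Ergodic Quantum Channels}
The \emph{Choi state} $\omega$ of $K$ is the state on $\C^\zz$ obtained by sending one half of a maximally entangled pair at every site. For local $a$,
\[\omega(a\otimes b)=\tau(a^\tp K(b)).\]
The map $K\mapsto\omega$ is affine and injective, and $K$ is stationary exactly when $\omega$ is.

Conversely, let $\psi$ be a state on $\C^\zz$ whose restriction to $\A^\zz$ is $\tau$. For each finite interval $J$ it defines a completely positive unital map $K_J^\psi:\B^\zz\to\A^J$ by
\[\tau(a^\tp K_J^\psi(b))=\psi(a\otimes b)\qquad(a\in\A^J).\]
If $K_J^\psi(b)$ converges in norm as $J\uparrow\zz$ for every local $b$, then the limit is a channel with Choi state $\psi$.

From now on $K$ is stationary, and $\omega=\int\theta\,\mu(d\theta)$ is the ergodic decomposition of its Choi state. We have (see the appendix)
\begin{equation}\label{cluster}
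\Lim_{s\to\pm\infty}\omega(c\,T^sc')=\int\theta(c)\theta(c')\,\mu(d\theta)\qquad(c,c'\in\C^\zz).
\end{equation}
Since $\tau$ is ergodic, almost every $\theta$ restricts to $\tau$ on $\A^\zz$. Let $\N_{n,\theta}$ be the adjoint of $K^\theta_{[1,n]}|_{\B^n}$. Then $\N_n=\int\N_{n,\theta}\,\mu(d\theta)$.

The next lemma rests on the fact that $\theta$ can be observed both in the far past and in the far future.

\begin{lemma}\label{tilt}
Let $c\in\C^\zz$ be local. For a finite interval $J$ define $\Theta_J(b)\in\A^J$ by
\[\tau(a^\tp\Theta_J(b))=\int\theta(c)\,\theta(a\otimes b)\,\mu(d\theta)\qquad(a\in\A^J).\]
There is a constant $c_0$, depending only on $c$, such that for $b\in\B^I$ and $J\supset I_m$,
\[\|\Theta_J(b)-\Theta_{I_m}(b)\|\le4c_0\,\delta(m)\|b\|.\]
\end{lemma}
\begin{proof}
Write $c=\sum_\beta a_\beta\otimes b_\beta$ as a finite sum with local factors, and put $c_0=\sum_\beta\|a_\beta\|\|b_\beta\|$. By (\ref{cluster}), for either sign,
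\[\Theta_J(b)=\Lim_{s\to\pm\infty}\sum_\beta\pi_J\big((T^sa_\beta^\tp)\,K(b\,T^sb_\beta)\big).\]
Let $I=[k,l]$, $\pi_+=\pi_{[k-m,\infty)}$ and $\pi_-=\pi_{(-\infty,l+m]}$. For large positive $s$, the observable $b\,T^sb_\beta$ is supported in an interval starting at $k$. Its image under $K$ is therefore within $\delta(m)\|b\|\|b_\beta\|$ of $\A^{[k-m,\infty)}$. This algebra contains $T^sa_\beta^\tp$ and is preserved by $\pi_J$. Hence
\[\|(\id-\pi_+)\Theta_J(b)\|\le2c_0\delta(m)\|b\|.\]
Letting $s\to-\infty$ gives the same bound for $\pi_-$. The claim follows from $\Theta_{I_m}=\pi_{I_m}\Theta_J$ and
\begin{equation}\label{two-sides}
\id-\pi_{I_m}=(\id-\pi_+)+\pi_+(\id-\pi_-).
\end{equation}
\end{proof}

\begin{theorem}\label{structure}
For a stationary DIMA channel $K$ the following are equivalent:
\begin{enumerate}
\item $K$ is ergodic.
\item The Choi state of $K$ is ergodic.
\end{enumerate}
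\end{theorem}
\begin{proof}
2) $\Rightarrow$ 1). This holds because $K\mapsto\omega$ is affine and injective.

1) $\Rightarrow$ 2). Suppose that $\mu$ is not a point mass. Then there is a local self-adjoint $c$ with $\|c\|\le1$, $\omega(c)=0$ and $\int\theta(c)^2\mu(d\theta)>0$. The states
\[\omega_\pm:=\int(1\pm\theta(c))\,\theta\,\mu(d\theta)\]
are stationary, restrict to $\tau$, and have mean $\omega$. They differ on $c$. We have $K_J^{\omega_\pm}=\pi_JK\pm\Theta_J$, which converges on every local $b$ by Lemma \ref{tilt}. So $\omega_\pm$ are the Choi states of two distinct stationary channels with mean $K$.
\end{proof}

\begin{corollary}\label{decomposition}
If $K$ is stationary and $\delta(m)=0$ for some $m$, then almost every $\theta$ is the Choi state of an ergodic channel $K_\theta$ with $K_\theta(\B^I)\subset\A^{I_m}$ for all $I$. Moreover $K=\int K_\theta\,\mu(d\theta)$.
\end{corollary}
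\begin{proof}
Let $b\in\B^I$ and let $a$ be local with $\pi_{I_m}a=0$. Lemma \ref{tilt} with $c=(a\otimes b)^*$ gives $\int|\theta(a\otimes b)|^2\mu(d\theta)=0$. By linearity only countably many triples $(I,a,b)$ are needed. Hence, for almost every $\theta$, we have $K_J^\theta(b)=K^\theta_{I_m}(b)$ whenever $b\in\B^I$ and $J\supset I_m$. This defines $K_\theta$. The integral formula follows by comparing Choi states.
\end{proof}

\subsection{Codes and Information Quantities}
We consider three kinds of codes of length $n$ and size $M$. None of them uses shared randomness or auxiliary communication.
\begin{itemize}
\item A \emph{classical code} consists of states $\varphi_1,\dots,\varphi_M$ on $\A^n$ and positive $b_1,\dots,b_M\in\B^n$ with $\sum_ib_i\le\idn$. As in \cite{bb}, its error is the supremum of $1-\bar\varphi_i(K(b_i))$ over $i$ and over all extensions $\bar\varphi_i$ of $\varphi_i$ to $\A^\zz$.
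\item A \emph{private code} consists of the same data. Its error is the larger of the classical error and the leakage $\sup_{\xi,i,j}\frac12\|(\N_n^\xi)^c(\varphi_i-\varphi_j)\|_1$, where $(\cdot)^c$ denotes a complementary channel.
\item A \emph{quantum code} consists of an encoding channel $\mathcal E$ and a decoding channel $\mathcal D$ for an $M$-dimensional system. Its error is $\sup_\xi(1-F_e(\mathcal D\circ\N_n^\xi\circ\mathcal E))$, where $F_e$ is the entanglement fidelity for the maximally mixed state.
\end{itemize}
A rate $r$ is achievable if there are codes of all lengths $n$ with errors tending to $0$ and $\liminf\frac1n\log M_n\ge r$. The suprema of the achievable rates are the capacities $C(K)$, $P(K)$ and $Q(K)$. The letter $\Xi$ stands for any of $C,P,Q$.

An \emph{input of length $n$} is a joint state $\rho$ of $n$ input sites and a finite-dimensional reference system $R$. For $\Xi=Q$ every input is \emph{admissible}. For $\Xi=C,P$ the admissible inputs are the purifications
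\[\sum_x\sqrt{p(x)}\,|x\rangle_X|x\rangle_{Z_1}|\rho_x\rangle_{Z_2A^n}\]
of finite ensembles $\{p(x),\rho_x\}$, with $Z=Z_1Z_2$ and $R=XZ$. Let $B$ denote the $n$ output sites. For an output state $\sigma$ on $RB$ put
\begin{equation}\label{informations}
i_C=H(p)-S(X|B)_\sigma,\qquad i_P=-S(X|B)_\sigma-S(X|ZB)_\sigma,\qquad i_Q=-S(R|B)_\sigma.
\end{equation}
If $E$ is the environment, then $S(X|ZB)=-S(X|E)$, so $i_P=I(X;B)-I(X;E)$. Let $\Xi^{(1)}(\N)$ be the supremum of $i_\Xi((\id\otimes\N)(\rho))$ over admissible $\rho$. These are the usual Holevo, private and coherent information of $\N$.

\subsection{Examples}
\emph{Example 1.} Let a stationary process with finite alphabet select the single-site channel applied at each time. The resulting channel is IMC. If the process is ergodic, then the Choi state satisfies $\Lim_s\omega(c\,T^sc')=\omega(c)\omega(c')$, so the channel is ergodic.

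\emph{Example 2.} A \emph{switch channel} receives at each time a control qubit and a $q$-dimensional data system. It measures the control qubits, obtaining $x\in\{0,1\}^\zz$, and draws random signs $s_t=\pm1$ with a law depending on $x$. The data at time $t$ is delivered if $x_t=0$ and $s_t=1$. Otherwise it is replaced by an orthogonal erasure flag.

Let each $s_t$ be a fair sign, drawn afresh if $x_t=1$ and equal to $s_{t-1}$ if $x_t=0$. This channel is IMC. For uniformly random $x$, the process $(x_t,s_t)$ is an irreducible aperiodic Markov chain. As in Example 1, the channel is ergodic.

On the control sequence $x\equiv0$, however, it delivers everything or erases everything, each with probability $1/2$. So it does not preserve ergodicity. Also, its output entropy on $n$ sites is at most $n(1+\frac12\log q)$, while rate $\log q$ is possible with error $1/2$. Thus ergodic IMC channels need not satisfy a strong converse.

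\section{Results on Averages over Blocks}\label{averages}
In this section $K$ is a stationary DIMA channel and $\rho$ is an input of length $n$.

A \emph{word} is a finite string in two letters: the \emph{block} $\bl$, which occupies $n$ sites, and the \emph{pause} $\pa$, which occupies one site. A word $w$ occupies $|w|$ sites and contains $N(w)$ blocks. Let $\rho_w$ be the product state with a copy of $\rho$ on each block, each with its own reference, and the maximally mixed state on each pause. Apply $\id\otimes\N_{|w|,\theta}$ to $\rho_w$ and discard the outputs at the pauses. This gives a state $\Sigma_{w,\theta}$ on $N(w)$ copies of $RB$. The actual output for the tracial boundary state is $\Sigma_w=\int\Sigma_{w,\theta}\,\mu(d\theta)$.

Fix self-adjoint operators $f^1,\dots,f^r$ on $RB$, normalized so that $\sum_\alpha\|f^\alpha\|^2\le1$. Let $f^\alpha_i$ be the copy of $f^\alpha$ on block $i$. For a nonempty set $D$ of blocks, let $f_D^\alpha$ be the mean of the $f_i^\alpha$ with $i\in D$. Define
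\[\Gamma_w(D,D'):=\sum_\alpha\tr(\Sigma_wf_D^\alpha f_{D'}^\alpha),\qquad
F_w(D):=\big(\theta\mapsto(\tr\Sigma_{w,\theta}f_D^\alpha)_\alpha\big)\in L^2(\mu;\mathbb R^r).\]
The real matrix $(\Gamma_w(i,j))$ is positive semidefinite with diagonal at most $1$. So $\Gamma_w(D,D')=\langle e_D,e_{D'}\rangle$, where $e_D$ is the mean over $D$ of vectors $e_i$ of norm at most $1$. Also $\|F_w(D)\|\le1$.

\begin{lemma}\label{local}
1) If $D$ and $D'$ are sets of blocks of the words $u$ and $v$, respectively, then
\[\Lim_{s\to\infty}\Gamma_{u\pa^sv}(D,D')=\langle F_u(D),F_v(D')\rangle.\]
2) There is a sequence $\kappa(m)\to0$ with the following property. Let $w=uxv$, and let $i,j$ be blocks of $x$ at least $m$ sites away from both ends of $x$. Then
\[|\Gamma_w(i,j)-\Gamma_x(i,j)|\le\kappa(m),\qquad\|F_w(i)-F_x(i)\|\le\kappa(m).\]
\end{lemma}
\begin{proof}
1) Put $c^\alpha=d^{|u|}\tr_{R^{N(u)}}(\rho_u^{\tp}f_D^\alpha)\in\C^{|u|}$, where only the input sites are transposed. By the definition of $\N_{|u|,\theta}$ we have $\tr\Sigma_{u,\theta}f_D^\alpha=\theta(c^\alpha)$. Define $c'^\alpha$ in the same way from $v$ and $D'$. In this formula a pause contributes the factor $d\cdot\idn/d=\idn$. Therefore
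\[\Gamma_{u\pa^sv}(D,D')=\sum_\alpha\omega(c^\alpha\,T^{|u|+s}c'^\alpha),\]
and (\ref{cluster}) applies.

2) Expand each $f^\alpha$ once and for all into elementary tensors on $R$ and $B$. Then $\Gamma_w(i,j)$ is the expectation, in the input state, of a fixed number of terms $y\otimes K(b)$. Here $y$ acts on the references of $i$ and $j$, the observable $b$ lies in $\B^I$ for the interval $I$ spanned by the two blocks, and $\|y\|\|b\|$ is bounded by a constant. The input states belonging to $w$ and $x$ agree on these references together with $\A^{I_m}$. Replacing $K$ by $\pi_{I_m}K$ gives
\begin{equation}\label{two-point}
|\Gamma_w(i,j)-\Gamma_x(i,j)|\le c_1\delta(m),
\end{equation}
where $c_1$ depends only on the $f^\alpha$. In particular it does not depend on the distance between $i$ and $j$.

Next let $z$ be either $uxv$ or $xv$, and let $i'$ be the copy of $i$ in $z$. Apply (\ref{two-point}) to the blocks $i,i'$ of the word $uxv\pa^sz$ and its subword $xv\pa^sz$. Part 1) yields
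\[|\langle F_{uxv}(i)-F_{xv}(i),F_z(i')\rangle|\le c_1\delta(m).\]
Using both choices of $z$, we obtain $\|F_{uxv}(i)-F_{xv}(i)\|^2\le2c_1\delta(m)$. The same argument with $z\in\{xv,x\}$ placed on the left bounds $\|F_{xv}(i)-F_x(i)\|^2$. So $\kappa(m)=c_1\delta(m)+2\sqrt{2c_1\delta(m)}$ will do.
\end{proof}

Let $w$ contain at least one block. An \emph{$L$-run} of $w$ in a word $z$ is the set of blocks of a subword $w^{L'}$ of $z$ with $L'\ge L$.

\begin{lemma}\label{runs}
There are $\Gamma(w)\in[0,1]$ and $F(w)\in L^2(\mu;\mathbb R^r)$ such that, for all $L$-runs $D\subseteq D'$ of $w$ in any word $z$,
\[\Gamma_z(D,D')=\Gamma(w)+o(1),\qquad F_z(D)=F(w)+o(1),\qquad\|e_D-e_{D'}\|=o(1)\]
as $L\to\infty$. The errors are uniform in $z$, $D$ and $D'$.
\end{lemma}
\begin{proof}
Let $D_a$ be the set of blocks of the $a$-th copy of $w$ in a run. By Lemma \ref{local}, $F_z(D_a)$ converges to a limit $F(w)$ as $a$ recedes from both ends of the run. For fixed $a-b$, the number $\Gamma_z(D_a,D_b)$ likewise converges to a limit $g(a-b)$. If $a$ and $b$ are at least $m$ copies away from both ends, the errors are at most $2\kappa(m)$, whatever the value of $a-b$. Hence $F_z(D)-F(w)$ has norm $O(\kappa(m)+m/L)$. Up to an error of the same order, $\Gamma_z(D,D')$ is the mean of $g(a-b)$ over two intervals of length at least $L$.

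The function $g$ is positive definite. By Herglotz's theorem $g(a)=\int e^{iat}\nu(dt)$ for a finite measure $\nu$ on $(-\pi,\pi]$. Put $\Gamma(w)=\nu(\{0\})$. The mean just described differs from $\Gamma(w)$ by at most
\[\int_{t\ne0}\min\{1,(L\sin(t/2))^{-2}\}\,\nu(dt),\]
which tends to $0$. This proves the first two assertions. The third follows by applying the first to $(D,D)$, $(D,D')$ and $(D',D')$.
\end{proof}

Take $w=\bl$ and let the $f^\alpha$ be a basis. The lemma shows that the mean one-block marginal of $\Sigma_{\bl^L,\theta}$ converges in $L^2(\mu)$ as $L\to\infty$. We call the limit $\sigma_\theta$ the \emph{component output} of $\rho$. It is a state on $RB$ for almost every $\theta$, and
\begin{equation}\label{barycenter}
\int\sigma_\theta\,\mu(d\theta)=(\id\otimes\N_n^{\xi(\rho)})(\rho),
\end{equation}
where the boundary state $\xi(\rho)$ repeats the input marginal of $\rho$ on all other blocks. For any family $f^\alpha$ we have $F(\bl)(\theta)=(\tr\sigma_\theta f^\alpha)_\alpha$.

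\begin{proposition}[Sparse pauses]\label{pauses}
Let $f^1,\dots,f^r$ be self-adjoint operators on $RB$ and let $\eta>0$. There is a word $w$ in which pauses occupy at most a fraction $\eta$ of the sites, and for which
\begin{equation}\label{concentration}
\lim_{L\to\infty}\sum_\alpha\int\tr\Big(\Sigma_{w^L,\theta}\big(\bar f^\alpha-\tr\sigma_\theta f^\alpha\big)^2\Big)\mu(d\theta)\le\eta.
\end{equation}
Here $\bar f^\alpha$ is the mean of $f_i^\alpha$ over all blocks of $w^L$.
\end{proposition}
\begin{proof}
We may assume the normalization above. Put $\var(w)=\Gamma(w)-\|F(w)\|^2\le1$. Expanding the square and using Lemma \ref{runs}, we find that the limit in (\ref{concentration}) equals
\begin{equation}\label{bias}
\var(w)+\|F(w)-F(\bl)\|^2.
\end{equation}
We show that $\var(w)$ can be halved at almost no cost. Fix $w$. Below, $o(1)$ refers to $L\to\infty$.

Let $D_-$ and $D_+$ be the two runs in $w^L\pa^sw^L$. By Lemma \ref{local}.1 and Lemma \ref{runs} there is $s=s(L)$ with
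\begin{equation}\label{edge}
\Gamma_{w^L\pa^sw^L}(D_-,D_+)\le\|F(w)\|^2+o(1).
\end{equation}
Having chosen $s$, put
\[L'=L(s+1),\qquad w'=w^{L'}\pa^sw^{L'}.\]
The fraction of pauses in $w'$ exceeds that in $w$ by at most $1/L$.

Consider any copy of $w'$ in any word $z$. Let $D'_\pm$ be its two runs, and let $D_\pm\subset D_\pm'$ consist of the $L$ copies of $w$ next to the central pause. By Lemma \ref{local}.2, the bound (\ref{edge}) also holds for $\Gamma_z(D_-,D_+)$, with an additional error $o(1)$ that is independent of $s$. By Lemma \ref{runs}, $\|e_{D_\pm}-e_{D'_\pm}\|=o(1)$, however large $L'$ is. Thus the pause chosen for the short runs also works for the long ones:
\[\langle e_{D'_-},e_{D'_+}\rangle\le\|F(w)\|^2+o(1).\]
Since $\|e_{D'_\pm}\|^2=\Gamma(w)+o(1)$, the set $D=D'_-\cup D'_+$ satisfies
\[\|e_D\|^2\le\tfrac12\Gamma(w)+\tfrac12\|F(w)\|^2+o(1),\qquad F_z(D)=F(w)+o(1).\]
These estimates are uniform in $z$. Take $z=(w')^k$, average over its $k$ copies of $w'$ using convexity of the squared norm, and let $k\to\infty$. We obtain the same estimates for $\Gamma(w')$ and $F(w')$. Hence
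\[\var(w')\le\tfrac12\var(w)+o(1),\qquad F(w')=F(w)+o(1).\]

Start from $\bl$ and perform this step $j$ times. Each time choose $L$ so large that $1/L$ and both errors are at most $\eta'$. The resulting word has $\var(w)\le2^{-j}+2\eta'$ and $\|F(w)-F(\bl)\|\le j\eta'$, and its fraction of pauses is at most $j\eta'$. In view of (\ref{bias}), it suffices to choose first $j$ large and then $\eta'$ small.
\end{proof}

To pass from averages to entropies, we bound the conditional entropy from above, up to a small error, by expectations of finitely many observables of a special form.

\begin{lemma}\label{density}
Let $U,V$ be finite-dimensional systems and $\ell=\log\dim V+2$. There are finitely many operators $Y_1,\dots,Y_r>0$ on $UV$ with $\tr_UY_\alpha\le\idn$ such that every state $\sigma$ on $UV$ satisfies
\[\min_\alpha\tr(-\sigma\log Y_\alpha)\le S(U|V)_\sigma+\log(12\ell).\]
\end{lemma}
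\begin{proof}
Fix $\sigma$. Obtain $\gamma$ from $\sigma_V$ by rounding each eigenvalue up to the nearest number $2^j/\dim V$ with $j\in\{0,1,\dots\}$. Then $\gamma\ge\sigma_V$, $\tr\gamma\le3$, and $\gamma$ has at most $\ell$ distinct eigenvalues.

Let $\tilde\sigma$ be the pinching of $\sigma$ by the spectral projections of $\idn\otimes\gamma$. It has marginal $\sigma_V$. It is a mixture of at most $\ell$ unitary conjugates of $\sigma$, so $S(\tilde\sigma)\le S(\sigma)+\log\ell$. Put
\[Y=\tfrac12\big(\gamma^{-1}\tilde\sigma+\idn/\dim U\big).\]
Then $Y>0$ and $\tr_UY=\frac12(\gamma^{-1}\sigma_V+\idn)\le\idn$. The operators $Y$, $\gamma$ and $\tilde\sigma$ commute. Therefore
\[-\tr\sigma\log Y=-\tr\tilde\sigma\log Y\le1+S(\tilde\sigma)+\tr\sigma_V\log\gamma\le S(U|V)_\sigma+\log(6\ell).\]
The last step uses Klein's inequality $\tr\sigma_V\log\gamma\le-S(\sigma_V)+\log\tr\gamma$. With $12\ell$ in place of $6\ell$, the same $Y$ works in a neighbourhood of $\sigma$. The state space is compact, so finitely many such operators suffice.
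\end{proof}

For disjoint subsystems $U,V$ of $RB$ and $0<\lambda<1$, define the quantile
\begin{equation}\label{quantile}
S_\lambda(U|V):=\min\big\{t:\ \mu\{\theta:S(U|V)_{\sigma_\theta}>t\}\le\lambda\big\}.
\end{equation}
The smooth max-entropy $H_{\max}^\eps$ is recalled in the appendix.

\begin{proposition}[Entropy bounds]\label{entropy}
Let $0<\lambda<1/4$ and $\eta>0$, and let finitely many pairs $(U,V)$ be given. There is a word $w$ whose fraction of pauses is at most $\eta$ such that, for each pair and all large $L$, with $N=N(w^L)$,
\[H_{\max}^{2\sqrt\lambda}(U^N|V^N)_{\Sigma_{w^L}}\le N\big(S_\lambda(U|V)+\eta\big).\]
\end{proposition}
\begin{proof}
Choose $k$ with $1+\log(12(k\log\dim V+2))\le k\eta/2$ for every pair. Regard $\rho^{\otimes k}$ as an input of length $kn$. Its words are also words for $\rho$. The $k$ one-block marginals of its component output $\sigma_\theta^{(k)}$ have mean $\sigma_\theta$. Subadditivity and concavity of the conditional entropy give
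\[S(U^k|V^k)_{\sigma^{(k)}_\theta}\le kS(U|V)_{\sigma_\theta}.\]
For each pair take the operators $Y_\alpha$ of Lemma \ref{density} on $U^kV^k$. Apply Proposition \ref{pauses} to $\rho^{\otimes k}$ and all the operators $f^\alpha=-\log Y_\alpha$ together, with tolerance $\min\{\eta,\lambda/2\}$. This determines $w$.

Now fix a pair. Put $h=k(S_\lambda(U|V)+\eta/2)$ and $N'=N/k$. Write $\Sigma_\theta$ and $\Sigma$ for the marginals of $\Sigma_{w^L,\theta}$ and $\Sigma_{w^L}$ on $U^NV^N$. There are disjoint measurable sets $G_\alpha$ of total measure at least $1-\lambda$ such that $\tr\sigma^{(k)}_\theta f^\alpha\le h-1$ on $G_\alpha$. Let $\Pi_\alpha$ be the spectral projection of $\bar f^\alpha$ for $(-\infty,h]$, and set
\[\tilde\Sigma=\sum_\alpha\int_{G_\alpha}\Pi_\alpha\Sigma_\theta\Pi_\alpha\,\mu(d\theta).\]
Chebyshev's inequality and (\ref{concentration}) give $\tr\tilde\Sigma\ge1-2\lambda$ for large $L$.

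The function $(a,b)\mapsto\|\sqrt a\sqrt b\|_1$ is jointly concave and homogeneous, hence superadditive. At $(a,\Pi a\Pi)$, with $\Pi$ a projection, it equals $\tr a\Pi$. Thus $\|\Sigma^{1/2}\tilde\Sigma^{1/2}\|_1\ge1-2\lambda$. So $\tilde\Sigma$ lies within purified distance $2\sqrt\lambda$ of $\Sigma$.

Let $\bar Y=\frac1r\sum_\alpha Y_\alpha^{\otimes N'}$. Then $\tr_{U^N}\bar Y\le\idn$. Since inversion reverses the operator order, $\bar Y^{-1}\le r\,2^{N'\bar f^\alpha}$ for every $\alpha$. Hence $\tr\tilde\Sigma\bar Y^{-1}\le r2^{N'h}$. For any state $\gamma$ on $V^N$, the Cauchy--Schwarz inequality gives
\[\|\tilde\Sigma^{1/2}(\idn\otimes\gamma)^{1/2}\|_1^2\le\tr(\tilde\Sigma\bar Y^{-1})\,\tr(\bar Y(\idn\otimes\gamma))\le r\,2^{N'h}.\]
So $H_{\max}(U^N|V^N)_{\tilde\Sigma}\le N(S_\lambda(U|V)+\eta/2)+\log r$. Since $r$ does not depend on $L$, the claim follows.
\end{proof}

\section{Coding Theorem for Stationary DIMA Channels}\label{stationary}
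For an admissible input $\rho$, let $i_{\Xi,\lambda}(\rho)$ be the expression (\ref{informations}) with each conditional entropy replaced by its quantile (\ref{quantile}). Put
\[\Xi_\lambda(K):=\sup_n\ \sup_{\rho\text{ of length }n}\frac1n\,i_{\Xi,\lambda}(\rho),\qquad\Xi_0(K):=\inf_{0<\lambda<1}\Xi_\lambda(K).\]
A trivial reference system shows that $\Xi_0(K)\ge0$.

\begin{theorem}[Coding theorem: direct part]\label{direct}
Let $K$ be a stationary DIMA channel. Then $C(K)\ge C_0(K)$ and $Q(K)\ge Q_0(K)$. If $K$ is completely DIMA, then also $P(K)\ge P_0(K)$.
\end{theorem}
\begin{proof}
Let $0<r<\Xi_0(K)$ and $\eps>0$. It suffices to find, for all large $l$, a code of length $l$ with rate at least $r$ and error at most $2\eps$.

Take $\eps'$ and $c_\eps$ from Theorem \ref{one-shot}, and choose $\lambda<1/4$ with $2\sqrt\lambda\le\eps'$. There is an admissible input $\rho$, of some length $n$, with $i_{\Xi,\lambda}(\rho)>nr$. Choose $\eta\in(0,1)$ with
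\[(1-\eta)(i_{\Xi,\lambda}(\rho)-2\eta)>nr.\]
Let $w$ be the word that Proposition \ref{entropy} provides for the one or two conditional entropies in $i_\Xi$.

Let $N=N(w^L)$. Let $\mathcal M$ be the channel on $N$ blocks that inserts the pauses of $w^L$, applies $\N_{L|w|}$, and discards the outputs at the pauses. It maps $\rho^{\otimes N}$ to $\Sigma_{w^L}$. In the classical case, the law of large numbers gives $H_{\min}^{\eps'}(X^N)\ge N(H(p)-\eta)$ for large $N$. In all three cases, Theorem \ref{one-shot} therefore gives, for large $L$, a code for $\mathcal M$ with error at most $\eps$ and
\[\log M\ge N(i_{\Xi,\lambda}(\rho)-2\eta)-c_\eps.\]

It remains to handle arbitrary inputs outside the code. Fix $m$. Given $l$, take the largest $L$ with $L|w|+2m\le l$. Fill the remaining sites with pauses, at least $m$ at each end, and ignore their outputs. Since $N/l\to N(w)/|w|\ge(1-\eta)/n$, the rate exceeds $r$ for large $l$.

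A boundary state $\xi$ replaces $\mathcal M$ by a channel $\mathcal M^\xi$ with
\begin{equation}\label{robust}
\|\mathcal M^\xi(\varphi)-\mathcal M(\varphi)\|_1\le2\delta(m)\quad\text{for all states }\varphi.
\end{equation}
The same bound holds for extensions of the padded input that are not products. Hence the classical error increases by at most $2\delta(m)$.

For a quantum code, (\ref{robust}) shows that the average fidelity $\bar F$ over pure states changes by at most $2\delta(m)$. Since $F_e=((M+1)\bar F-1)/M$ \cite{hhh}, the error increases by at most $4\delta(m)$.

For a private code we use $\|\mathcal M^\xi-\mathcal M\|_\diamond\le2\delta_{\rm cb}(m)$. By continuity of the Stinespring dilation (see the appendix), the leakage to the environment of $\mathcal M^\xi$ is at most $\eps+2\sqrt{2\delta_{\rm cb}(m)}$. This environment consists of that of $\N_l^\xi$, the discarded outputs, and purifications of the pauses. So the leakage for $\N_l^\xi$ is no larger.

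In each case the error is at most $2\eps$ if $m$ is large enough.
\end{proof}

\begin{theorem}[Coding theorem: weak converse]\label{converse}
Let $K$ be a stationary DIMA channel and $\Xi\in\{C,P,Q\}$. Every code of the corresponding kind with length $n$, size $M$ and error $\eps$ satisfies
\[(1-8\eps)\log M\le\Xi^{(1)}(\N_n)+4,\qquad(1-8\eps/\lambda)\log M\le n\,\Xi_\lambda(K)+4/\lambda\]
for $0<\lambda<1$. Consequently $\Xi(K)\le\Xi_0(K)$ and $\Xi(K)\le\liminf_n\frac1n\Xi^{(1)}(\N_n)$.
\end{theorem}
\begin{proof}
For a classical or private code, let $\rho$ be the purified uniform ensemble of the code states. For a quantum code, let $\rho$ be the encoded maximally entangled state. Then $\log M-i_\Xi$ is a sum of at most two of the functions
\[S(X|B)_\sigma,\qquad\log M+S(X|ZB)_\sigma,\qquad\log M+S(R|B)_\sigma.\]
Each is concave in $\sigma$. Each is nonnegative on outputs and component outputs of $\rho$; for the first, note that $X$ is classical in the marginal on $XB$.

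At $\sigma=(\id\otimes\N_n^\xi)(\rho)$, for any $\xi$, each function that occurs is at most $4\eps\log M+2$. For the first and third this follows from data processing and the classical and quantum Fano inequalities. The second equals $I(X;E)$. The state of $XE$ is within trace distance $\eps$ of the product of its marginals, so (\ref{afw}) applies.

The tracial boundary state gives the first inequality. For $\xi=\xi(\rho)$, concavity and (\ref{barycenter}) show that the $\mu$-mean of each function at $\sigma_\theta$ is at most $4\eps\log M+2$. By Markov's inequality its quantile is at most $(4\eps\log M+2)/\lambda$. This gives the second inequality.
\end{proof}

\begin{corollary}\label{general}
Every stationary DIMA channel satisfies $C(K)=C_0(K)$ and $Q(K)=Q_0(K)$. If it is completely DIMA, then $P(K)=P_0(K)$.
\end{corollary}

The measure $\mu$ in these formulas does not depend on the input. For IMC channels, Corollary \ref{decomposition} gives $\sigma_\theta=(\id\otimes\N_{n,\theta})(\rho)$. The formulas then have the form familiar from compound channels: one input must serve all ergodic components $K_\theta$ outside a set of small measure.

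\section{Capacities of Ergodic DIMA Channels}\label{ergodic}
Coherent information involves a large reference system, which the DIMA condition does not mention. The next lemma removes this obstacle. If the channel can carry quantum information, then a distant part of the chain can serve as the reference.

\begin{lemma}\label{improve}
Let $K$ be an ergodic DIMA channel with $Q^{(1)}(\N_n)>0$ for some $n$. Then $\delta_{\rm cb}(m)\le4\delta(m)$ for all $m$.
\end{lemma}
\begin{proof}
Let $I=[k,l]$ and $\pi_+=\pi_{[k-m,\infty)}$. By the definition of $\delta$,
\begin{equation}\label{half-line}
\|(\id-\pi_+)K|_{\B^{[k,\infty)}}\|\le2\delta(m).
\end{equation}
Fix a finite interval $J\supset I_m$. Let $\Lambda$ be the union of $j$ disjoint intervals $[1,n]+s_1,\dots,[1,n]+s_j$ to the right of $J$. Regard $\pi_{J\cup\Lambda}K|_{\B^{I\cup\Lambda}}$ as a map from $\B^I\otimes(\B^n)^{\otimes j}$ to $\A^J\otimes(\A^n)^{\otimes j}$. Its matrix elements are the numbers $\omega(c\,T^{s_1}c_1\cdots T^{s_j}c_j)$.

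By Theorem \ref{structure}, $\omega$ is ergodic. Taking Ces\`aro limits in $s_j,\dots,s_1$, in this order, we therefore obtain the map $(\pi_JK|_{\B^I})\otimes(\N_n^*)^{\otimes j}$. Put $\Delta_J=(\id-\pi_+)\pi_JK|_{\B^I}$. Since $\pi_+$ commutes with $\pi_{J\cup\Lambda}$, the bound (\ref{half-line}) passes to the limit:
\[\|\Delta_J\otimes(\N_n^*)^{\otimes j}\|\le2\delta(m).\]

The memoryless channel $\N_n$ has positive quantum capacity \cite{lloyd,shor,devetak}. Hence the identity on any fixed matrix algebra is a limit of maps $\mathcal E_j^*\circ(\N_n^*)^{\otimes j}\circ\mathcal D_j^*$, with $\mathcal E_j^*$ and $\mathcal D_j^*$ completely positive and unital. Such maps are complete contractions, so $\|\Delta_J\|_{\rm cb}\le2\delta(m)$. Let $J\uparrow\zz$, repeat the argument on the other side of $I$, and use (\ref{two-sides}).
\end{proof}

\begin{theorem}[Coding theorem for ergodic channels]\label{main-theorem}
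Let $K$ be an ergodic DIMA channel. Then the limits in (\ref{main}) exist, and
\[C(K)=\lim_{n\to\infty}\frac1nC^{(1)}(\N_n),\qquad Q(K)=\lim_{n\to\infty}\frac1nQ^{(1)}(\N_n).\]
If $K$ is completely DIMA, which is always the case when $Q(K)>0$, then also
\[P(K)=\lim_{n\to\infty}\frac1nP^{(1)}(\N_n).\]
\end{theorem}
\begin{proof}
If $Q^{(1)}(\N_n)=0$ for all $n$, then $Q(K)=0$ by Theorem \ref{converse}, and the formula for $Q$ holds. Otherwise $K$ is completely DIMA by Lemma \ref{improve}. We may therefore assume that $K$ is completely DIMA when $\Xi=P$ or $\Xi=Q$. Write $\delta_m=\delta_{\rm cb}(m)$ in these cases and $\delta_m=\delta(m)$ when $\Xi=C$. By Theorem \ref{converse}, it remains to show $\limsup_n\frac1n\Xi^{(1)}(\N_n)\le\Xi(K)$.

Let $\rho$ be an admissible input of length $n>2m$, and put
\[\sigma=(\id\otimes\N_n)(\rho),\qquad\sigma'=(\id\otimes\N_n^{\xi(\rho)})(\rho).\]
By Theorem \ref{structure}, $\mu$ is a point mass. So (\ref{barycenter}) gives $i_{\Xi,\lambda}(\rho)=i_\Xi(\sigma')$ for every $\lambda$, and Theorem \ref{direct} yields $i_\Xi(\sigma')\le n\,\Xi(K)$.

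We compare $\sigma$ with $\sigma'$. Let $B'$ consist of the output sites $[m+1,n-m]$. Replacing $B$ by $B'$ changes each conditional entropy in (\ref{informations}) by at most $4m\log d'$. The resulting entropies have the form
\[S(U|WB')=S(U|W)+S(B'|UW)-S(B'|W),\]
where $U$ and $W$ are subsystems of $R$, and $W$ may be trivial. The first term is the same for $\sigma$ and $\sigma'$.

The marginals of $\sigma$ and $\sigma'$ on $UWB'$ are within trace distance $\delta_m$. For $\Xi=C$ the ordinary norm suffices here, because $UW=X$ is classical. By (\ref{afw}), each of the last two terms changes by at most $2\delta_mn\log d'+2$. Altogether,
\[i_\Xi(\sigma)\le n\,\Xi(K)+(16m+8\delta_mn)\log d'+8.\]
Take the supremum over $\rho$, divide by $n$, and let first $n$ and then $m$ tend to infinity.
\end{proof}

Example 2 shows that extremality does not make every ergodic input produce an ergodic output. The following statement is the counterpart, for quantum inputs, of the characterization in \cite{bb}.

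\begin{corollary}
A stationary DIMA channel $K$ is ergodic if and only if, for every matrix algebra $\mathcal R$, the states $\varphi$ with ergodic output $\varphi\circ(\id\otimes K)$ are weak$^*$ dense among the stationary states of $(\mathcal R\otimes\A)^\zz$.
\end{corollary}
\begin{proof}
Suppose that $K$ is the mean of distinct stationary channels $K_1,K_2$. The inputs on which $\id\otimes K_1$ and $\id\otimes K_2$ differ form an open set, and their outputs under $K$ are not ergodic. For $\mathcal R=\A$ this set contains the product of maximally entangled states.

Now let $K$ be ergodic. For a local self-adjoint $g\in(\mathcal R\otimes\B)^\zz$ and $\eps>0$, let $O(g,\eps)$ be the set of stationary inputs for which $g_l=\frac1l\sum_{t=1}^lT^tg$ has output variance less than $\eps$ for some $l$. This set is open.

To see that it is dense, let $\rho$ be the restriction of a given $\varphi$ to $n$ sites. Let $f$ be the mean of the translates of $g$ supported in these sites. Take $w$ from Proposition \ref{pauses}. Repeat $\rho_w$ periodically, with the tracial state of $\mathcal R$ at the pauses, and average over the shifts. The resulting stationary state tends to $\varphi$ as $n\to\infty$ and $\eta\to0$.

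For each shift, $g_l$ differs in norm by $O(1/n+\eta+|w|/l)$ from the mean of $f$ over a run of $w$. By (\ref{concentration}) and Lemma \ref{runs}, that mean has mean square deviation at most $\eta+o(1)$ from $\tr\sigma_\omega f$ as $l\to\infty$. This constant is the same for all shifts. So the state lies in $O(g,\eps)$ for large $n$ and small $\eta$.

By Baire's theorem, the intersection of the sets $O(g,1/k)$ over $k\ge1$ and a countable dense set of $g$ is dense. For an input in this intersection, each such $g$ has the same expectation in almost all ergodic components of the output. The output is therefore ergodic.
\end{proof}

\section{Failure without Uniform Decay}\label{failure}
\begin{theorem}\label{counter}
There is a causal ergodic channel $K$, with ergodic Choi state, such that
\[C(K)<\liminf_{n\to\infty}\frac1nC^{(1)}(\N_n).\]
\end{theorem}
\begin{proof}
We construct a switch channel as in Example 2, with $q=2^{15}$. A random control sequence will scramble the signs, but the effect of a finite pause will wear off.

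\emph{Construction.} For $k\ge0$ put
\[g_{k,t}(x)=\max\Big\{0,\ 2^{-k}\sum_{u=0}^{2^k-1}x_{t-u}-\frac13\Big\}.\]
Let $(y_{k,t})_{t\in\zz}$, $k\ge0$, be independent stationary Markov chains with uniform marginals on $[0,1]$. At each step the $k$-th chain is redrawn with probability $2^{-k}$ and otherwise stays where it is. Let $s_{k,t}=-1$ if $y_{k,t}<g_{k,t}(x)$, and $s_{k,t}=1$ otherwise.

Since $|g_{k,t}-g_{k,t-1}|\le2^{-k}$, we have $\Pr(s_{k,t}\ne s_{k,t-1})\le2^{1-k}$ for every $x$. So, almost surely, the product
\[\zeta_t=\prod_k(s_{k,t}s_{k,t-1})\]
has only finitely many factors $-1$. Let $s_0$ be an independent fair sign, and define the other signs by $s_t=\zeta_ts_{t-1}$.

Every $s_t$ is a fair sign independent of $y$. Hence the law of the signs is shift covariant, and on a finite window it depends only on $x$ up to the end of that window. It is also continuous in $x$, because truncating the product changes it by a uniformly small amount. The switch channel therefore maps $\B^\zz$ into $\A^\zz$, and it is stationary and causal.

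\emph{Ergodicity.} The Choi state is a mixture of product states selected by $(x_t,s_t)$, where $x$ is a sequence of independent fair bits. It suffices to show that this process is mixing.

A function of finitely many $(x_t,s_t)$ has the form $h_0+s_0h_1$, where $h_0,h_1$ are bounded functions of the mixing process $(x,y)$. In a correlation of two such functions, the terms with exactly one sign vanish. It remains to prove $\mathbf E[h\,(h'\circ T^t)\,s_0s_t]\to0$. By approximation we may assume that $|h|,|h'|\le1$ and that both depend only on $x$ and the chains with $k\le k_0$.

We have $s_0s_t=\prod_k(s_{k,0}s_{k,t})$. Given $x$, the factors are independent, and
\[|\mathbf E[s_{k,0}s_{k,t}\mid x]|\le(1-2^{-k})^t+|1-2g_{k,0}(x)|.\]
Hence, for every $k_1>k_0$,
\[\limsup_{t\to\infty}|\mathbf E[h\,(h'\circ T^t)\,s_0s_t]|\le\mathbf E\prod_{k_0<k\le k_1}|1-2g_{k,0}(x)|.\]
Almost surely $g_{k,0}\to1/6$, so the right side tends to $0$ as $k_1\to\infty$. Thus the Choi state is ergodic. So is $K$, since this implication of Theorem \ref{structure} does not use the DIMA condition.

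\emph{Holevo information.} Set the controls in $[1,n]$ to $0$ and send uniformly random basis states as data. The erasures are independent of the data, and each site is delivered with probability $1/2$. Hence $C^{(1)}(\N_n^\xi)\ge\frac n2\log q=7.5\,n$ for every $\xi$.

\emph{Capacity.} Consider a boundary state with all controls equal to $0$. Let the measured control word contain $\gamma n$ ones. Then $g_{k,t}=0$ for all $t$ once $2^k\ge3n$. So $s_t=s_*\prod_ks_{k,t}$ for a fair sign $s_*$.

If $g_{k,t}>0$ for some $k$, then $t$ is the right end of an interval in which the ones have density above $1/3$. Cover these times by disjoint intervals of this kind, chosen greedily from the right. This shows that there are at most $3\gamma n$ such times. If $s_*=-1$, then at most $3\gamma n$ sites are delivered. On the other hand, the symmetry $s\mapsto-s$ shows that at most $(1-\gamma)n/2$ sites are delivered with probability at least $1/2$.

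Now $\min\{3\gamma,(1-\gamma)/2\}\le3/7$. So every output has weight at least $1/2$ on the projection $\Pi$ onto the states with at most $3n/7$ delivered sites. Every output commutes with $\Pi$, and $\tr\Pi\le2^nq^{3n/7}$. The mean success probability of a code of size $M$ is therefore at most
\[\frac12+\frac1M\sum_i\tr\Pi b_i\le\frac12+\frac{2^nq^{3n/7}}M.\]
It follows that $C(K)\le1+\frac37\log q=52/7<7.5$.
\end{proof}

\section{Appendix}
\subsection{Ergodic States}
A stationary state of a quasi-local algebra is ergodic if it is extremal among stationary states. This is equivalent to $\Lim_{s\to\infty}\theta(c\,T^sc')=\theta(c)\theta(c')$ for all $c,c'$, and also to the same condition with $s\to-\infty$. Every stationary state is the barycenter of a unique probability measure on the ergodic states \cite[Section 4.3]{br}. Equation (\ref{cluster}) follows by dominated convergence.

\subsection{Continuity Bounds}
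If $\frac12\|\sigma-\sigma'\|_1\le\eps$, then the Alicki--Fannes inequality in the form of \cite{winter} gives
\begin{equation}\label{afw}
|S(U|V)_\sigma-S(U|V)_{\sigma'}|\le2\eps\log\dim U+2.
\end{equation}
Any two finite-dimensional channels $\mathcal M,\mathcal M'$ with the same input and output spaces have Stinespring isometries $W,W'$ with a common environment such that $\|W-W'\|^2\le\|\mathcal M-\mathcal M'\|_\diamond$ \cite{ksw}.

\subsection{One-Shot Coding}
For a subnormalized state $\Sigma$ on $UV$, put
\[H_{\max}(U|V)_\Sigma=\max_\gamma\log\|\Sigma^{1/2}(\idn\otimes\gamma)^{1/2}\|_1^2,\]
where $\gamma$ runs over the states of $V$. For a state $\Sigma$, the smooth entropy $H^\eps_{\max}$ is the minimum of $H_{\max}$ over subnormalized $\tilde\Sigma$ whose purified distance $(1-\|\Sigma^{1/2}\tilde\Sigma^{1/2}\|_1^2)^{1/2}$ from $\Sigma$ is at most $\eps$. For a pure state on $UVE$, the smooth min-entropy satisfies $H^\eps_{\min}(U|E)=-H^\eps_{\max}(U|V)$ \cite{tcr}.

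\begin{theorem}[\cite{rr,bd,mw}]\label{one-shot}
For every $\eps>0$ there are $\eps'>0$ and $c_\eps<\infty$ with the following property. Let $\mathcal M$ be a finite-dimensional channel and $\rho$ an admissible input. There is a code for one use of $\mathcal M$ with error at most $\eps$ and
\[\log M+c_\eps\ge\begin{cases}
H_{\min}^{\eps'}(X)-H_{\max}^{\eps'}(X|B)&\text{(classical)},\\
-H_{\max}^{\eps'}(X|ZB)-H_{\max}^{\eps'}(X|B)&\text{(private)},\\
-H_{\max}^{\eps'}(R|B)&\text{(quantum)}.
\end{cases}\]
The entropies are evaluated at $(\id\otimes\mathcal M)(\rho)$.
\end{theorem}

The first two cases are \cite[Theorem 1]{rr} combined with the duality above. The third is the bound $\log M\ge H_{\min}^{\eps'}(R|E)-c_\eps$ of \cite{mw}, which builds on \cite{bd}. It is stated there for pure inputs and entanglement generation, and two standard remarks give the form above. First, a mixed input is the image of a pure one under a channel, which can be absorbed into the encoder. Second, by Uhlmann's theorem, the input of an entanglement generation code with fidelity $1-\eps$ is within purified distance $\sqrt\eps$ of the Choi state of an encoder. That encoder has error at most $4\eps$.

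\end{document}
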